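# Subsampling Frequencies of Top-Ranked Sets: Dimension-Free Error Bounds and a Threshold at 1 − 1/e

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ranking-based variable selection reports a set of covariates that heads the ranking in many subsamples. The data choose this set from a huge number of candidates, and we determine what that choice can cost. Consider i.i.d. data, subsamples of size $m\le\rho n$ with $\rho<1$, and any rule that returns one outcome per subsample, such as the top-$k$ set for a given $k$. We prove that, outside a deterministic list of boundedly many outcomes, the probability that any outcome appears in a fraction $1-\alpha$ of the subsamples is $O(\alpha^\gamma)$, up to a Monte Carlo remainder and a remainder exponentially small in $n$. The list size and the constants, which are large, depend only on $\rho$ and $\gamma$. We find the supremum of the admissible exponents $\gamma$ for every $\rho$. For half-samples it is $1/\log 2$. Consequently, the union bound over outcomes can be replaced by a constant multiple of its largest term, at an additive cost of order $\alpha$ plus these remainders, if and only if $\rho<1-1/e$. For half-sample rankings by means whose pairwise differences have bounded standardized sixth moments, we obtain a finite-sample error bound with no restriction on the number of covariates or their dependence.

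*Key words and phrases:* Multiplicity, rank verification, stability selection, subsampling, variable screening.

## 1. Introduction

Let $\mathbf Z_1,\dots,\mathbf Z_n$ be i.i.d. copies of $\mathbf Z=(Y,X_1,\dots,X_p)$, and let the covariates be ranked by estimates $\hat\omega_j$ of importance measures $\omega_j$. The ranking-based variable selection (RBVS) method of Baranowski, Chen and Fryzlewicz (2020) recomputes the ranking on subsamples of size $m$. For each set $\mathcal A$, it records the fraction $\hat\pi(\mathcal A)$ of subsamples in which $\mathcal A$ fills the first $|\mathcal A|$ places. The method rests on the belief that a spurious set rarely achieves a high frequency.

**Definition 1.** For $0\le\alpha<1/2$, an outcome $\mathcal A$ is *$\alpha$-stable* if $\hat\pi(\mathcal A)\ge1-\alpha$. We write $v_\alpha(\mathcal A)$ for the probability of this event.

For one prespecified incorrect set, bounding $v_\alpha(\mathcal A)$ usually needs only a comparison of two covariates. However, there are $\binom pk$ sets of size $k$, and the user inspects the most frequent one. The relevant quantity is the probability that *some* incorrect set is stable. The same question arises whenever a selected model or tree is reported with its resampling frequency (Felsenstein (1985), Efron and Tibshirani (1998)).

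Baranowski, Chen and Fryzlewicz (2020) prove consistency when the scores concentrate exponentially, the unimportant covariates form exchangeable groups of diverging size, and $n/m\to\infty$. Their practical recommendation is $m=\lfloor n/2\rfloor$. At that size, the bounds of Meinshausen and Bühlmann (2010) and Shah and Samworth (2013) apply, but they do not tend to zero as $\alpha\to0$. Nor can one appeal to bootstrap consistency, which fails for rankings in the presence of ties (Hall and Miller (2009)).

We answer the question for arbitrary algorithms and arbitrary distributions. Theorem 1 shows that, however many outcomes there are, only boundedly many have an appreciable chance of being stable. All the others together have probability of order $\alpha^\gamma$, up to two remainders, for every $\gamma$ below an explicit exponent $1/\kappa(\rho)$. Theorem 2 shows that this exponent is sharp for every subsampling fraction $\rho$. It exceeds one exactly when $\rho<1-1/e\approx0.632$.

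The proof relies on the feature that distinguishes RBVS from marginal methods: the top-$k$ sets are mutually exclusive. The key step shows that among sufficiently many conditional laws of the data, some two can be made to share a subsample at a small cost in likelihood.

Section 2 presents the results, their consequences for RBVS, and related work. The proofs are in the Appendix.

### 1.1. Motivating examples

**Example 1 (many means).** Let $\hat\omega_j$ be the sample mean of a function $g_j(\mathbf Z)$, such as $YX_j$. If two covariates tie for first place, far ahead of the rest, then each is $\alpha$-stable on half-samples with probability close to $\alpha$ in large samples. With $p$ tied covariates, the union bound gives about $p\alpha$. When $\log p\gg n$, joint Gaussian approximations are unavailable.

**Example 2 (rare binary covariates).** Let $X_1,\dots,X_p$ be independent Bernoulli$(\lambda/n)$ variables, as in a study of rare genetic variants. Rank them by their counts in the subsample, in either increasing or decreasing order, and report the first. Every finding is spurious. We shall see that this simple ranking attains the worst exponent over all algorithms and distributions.

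## 2. Methodology

### 2.1. Notation

A *selection rule* receives $m$ observations in random order and returns one element of a countable set $\Omega$. It may use independent randomization. Our main example returns the top-$k$ set of a ranking, with ties broken at random.

Let $f_{\mathcal A}(z_1,\dots,z_m)$ be the probability that the rule returns $\mathcal A$ on the given observations. These functions are symmetric and sum to one. Put
$$\pi(\mathcal A)=\mathbb E f_{\mathcal A}(\mathbf Z_1,\dots,\mathbf Z_m),\qquad U(\mathcal A)=\binom nm^{-1}\sum_{|I|=m}f_{\mathcal A}(\mathbf Z_I).$$

As in RBVS, each of $B$ independent rounds draws $\lfloor n/m\rfloor$ disjoint subsamples of size $m$ uniformly at random. The overall fraction on which the rule returns $\mathcal A$ is $\hat\pi(\mathcal A)$. We allow $B=\infty$, meaning that $\hat\pi=U$.

At most one outcome can be $\alpha$-stable. Hence, for any deterministic $\mathcal W\subset\Omega$,
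$$v_\alpha(\mathcal W):=\mathbb P(\text{some }\mathcal A\in\mathcal W\text{ is }\alpha\text{-stable})=\sum_{\mathcal A\in\mathcal W}v_\alpha(\mathcal A).$$

Finally, write
$$\mathrm{kl}(t\|\rho)=t\log\frac t\rho+(1-t)\log\frac{1-t}{1-\rho},\qquad D(x)=x\log x-x+1,\qquad L=\log\frac1{1-\rho}.$$

### 2.2. Definition of the critical exponent

**Definition 2.** For $\rho\in(0,1)$ and $x,y>0$, let
$$J(x,y)=\min_{0\le h\le\min(x,y)}\left\{x\,\mathrm{kl}\Big(\frac hx\Big\|\rho\Big)+y\,\mathrm{kl}\Big(\frac hy\Big\|\rho\Big)\right\},\qquad \kappa(\rho)=\sup_{x>0,\ x\ne1}\frac{J(x,1)}{D(x)}.\tag{2.1}$$

In Example 2, a count equals $x\lambda$ with probability roughly $e^{-\lambda D(x)}$. A subsample then reverses its order relative to a typical count with probability roughly $e^{-\lambda J(x,1)}$. Thus, $\kappa(\rho)$ is the largest factor by which the subsamples scale the log-probability of such a fluctuation.

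**Proposition 1.** *The function $\kappa$ is finite, continuous and nondecreasing, and $\kappa(\rho)\ge\max\{L,\ \rho/(2-2\rho)\}$. Moreover,*
$$\kappa(\rho)=\log\frac1{1-\rho}\qquad\text{for }\rho\le1-1/e.$$
*In particular, $\kappa(\rho)<1$ if and only if $\rho<1-1/e$.*

The value $\rho/(2-2\rho)$ comes from $x\to1$, the regime of normal approximation. On its own, it would suggest a threshold at $2/3$. The threshold $1-1/e$ comes from $x\to0$, where a rare type of observation is absent from the sample.

### 2.3. Main idea

Suppose that each of $K$ outcomes is stable with probability at least $\beta$. We generate $K$ data sets together, one observation at a time, with the $a$th essentially conditioned to make outcome $a$ stable. For each pair of data sets, we also construct a subsample that lies in both. On this subsample, the rule must disagree with at least one of the two stable outcomes.

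The common subsample is not uniformly distributed within either data set, so there are two likelihood ratios to control. For a given pair, one of them can be too large. A Hilbert space argument shows that, if $K$ is a large enough constant, some pair has both ratios at most about $\beta^{-\kappa(\rho)}$. This forces $\alpha$ to be at least about $\beta^{\kappa(\rho)}$.

### 2.4. Theoretical results

**Theorem 1.** *Fix $\rho\in(0,1)$ and $0<\gamma<1/\kappa(\rho)$. There exist constants $K,C,c>0$, depending only on $\rho$ and $\gamma$, such that the following holds for all i.i.d. data, all selection rules, $1\le m\le\rho n$, $1\le B\le\infty$ and $0\le\alpha<1/2$. Put*
$$\varepsilon=C\left(\alpha^\gamma+B^{-\gamma}+e^{-cn}\right),\qquad \mathcal L=\{\mathcal A:\ v_\alpha(\mathcal A)>\varepsilon\}.$$
*Then $|\mathcal L|<K$, and*
$$\mathbb P(\text{some outcome outside }\mathcal L\text{ is }\alpha\text{-stable})\le2K\varepsilon.\tag{2.2}$$
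*Consequently, for every deterministic $\mathcal W\subset\Omega$,*
$$v_\alpha(\mathcal W)\le K\sup_{\mathcal A\in\mathcal W}v_\alpha(\mathcal A)+2K\varepsilon.\tag{2.3}$$

The list $\mathcal L$ plays the role of the population top-ranked set, and it exists without sparsity, a gap condition, or exchangeability. Its members depend on the distribution, the rule and $(n,m,B,\alpha)$, but the bound on its size does not. The user need not know the list in order to apply (2.3).

**Theorem 2.** *In Example 2, fix $p\ge2$ and take $m=\lfloor\rho n\rfloor$ and $B=\infty$. Suppose that $\gamma>1/\kappa(\rho)$ or $\gamma\ge1/L$. Then, for every $M>0$, there exist $\lambda>0$, $\alpha\in(0,1/2)$ and a direction of ranking such that*
$$\liminf_{n\to\infty}v_\alpha(\{j\})\ge M\alpha^\gamma,\qquad j=1,\dots,p.$$
*For such $\gamma$, no constants make (2.3) valid in general, and no list of bounded size makes (2.2) valid in general.*

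Taking $\gamma=1$ in the two theorems gives the threshold.

**Corollary 1.** *The inequality*
$$v_\alpha(\mathcal W)\le C\Big\{\sup_{\mathcal A\in\mathcal W}v_\alpha(\mathcal A)+\alpha+B^{-1}+e^{-cn}\Big\}$$
*holds throughout the setting of Theorem 1, for some $C,c>0$ depending only on $\rho$, if and only if $\rho<1-1/e$.*

The recommended choice $m=\lfloor n/2\rfloor$ lies below the threshold. For this choice, Theorem 1 holds exactly when $\gamma<1/\log2\approx1.44$.

These results identify orders of magnitude. Our proof gives a very large $K$, so it does not supply numerical significance levels.

### 2.5. Consequences for RBVS

Call a set $\mathcal A$ *separated* if $\min_{j\in\mathcal A}\omega_j>\max_{l\notin\mathcal A}\omega_l$. Define the pairwise error probability
$$q(\alpha)=\max_{j\ne l:\ \omega_j\le\omega_l}\mathbb P(j\text{ precedes }l\text{ in at least a fraction }1-\alpha\text{ of the subsamples}).$$

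**Corollary 2.** *Let the data be i.i.d., $m=\lfloor n/2\rfloor$, $1\le k<p$ and $0<\gamma<1/\log2$. Take $K$ and $\varepsilon$ from Theorem 1 with $\rho=1/2$.*

*(i) For any ranking, the probability that some nonseparated $k$-set is $\alpha$-stable is at most $Kq(\alpha)+2K\varepsilon$.*

*(ii) In Example 1, let $\omega_j=\mathbb Eg_j(\mathbf Z)$. Suppose that each difference $g_j(\mathbf Z)-g_l(\mathbf Z)$, $j\ne l$, has positive variance and standardized sixth central moment at most $M$. Then the probability in (i) is at most*
$$C_0(\alpha+B^{-1})+C_Mn^{-1/2},$$
*where $C_0$ is an absolute constant and $C_M$ depends only on $M$.*

*(iii) Suppose that the covariates outside a set $\mathcal S$ form disjoint groups, each of size at least $\max(K,k+1)$. Suppose also that permuting covariates within a group preserves the law of $\mathbf Z$, and that the ranking is equivariant under these permutations. Then the probability that some $k$-set not contained in $\mathcal S$ is $\alpha$-stable is at most $2K\varepsilon$.*

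Part (i) reduces the error of a data-selected set to that of a single pairwise comparison. None of the three bounds involves $p$ or $k$.

To choose $k$ from the data, fix $\alpha\in(0,1)$ and $k_{\max}<p$, and put $\alpha_k=\alpha/\{k(k+1)\}$. Replace the last step of RBVS by the following rule. Return the $\alpha_k$-stable $k$-set $\hat{\mathcal S}$ with the largest $k\le k_{\max}$, or the empty set if there is none. Under the conditions of (ii), summing over $k$ gives
$$\mathbb P(\hat{\mathcal S}\text{ is nonempty and not separated})\le C_0\alpha+k_{\max}\left(C_0B^{-1}+C_Mn^{-1/2}\right).\tag{2.4}$$

Let $\mathcal S$ be the largest separated set of size at most $k_{\max}$, taken to be empty if there is none, and let $s=|\mathcal S|$. By Markov's inequality, $\mathbb P(\hat{\mathcal S}\ne\mathcal S)$ is at most the right side of (2.4) plus $s(s+1)\{1-\pi(\mathcal S)\}/\alpha$. The dimension therefore enters only through the ability of the ranking to put $\mathcal S$ first. We make no claim about the ratio criterion in the original algorithm.

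### 2.6. Relations to selected existing methodologies

#### 2.6.1. Stability selection and bagging

For half-samples, the argument of Shah and Samworth (2013) gives $v_\alpha(\mathcal A)\le\pi(\mathcal A)^2/(1-2\alpha)$. This is explicit, and it is effective when every incorrect outcome is rare. It does not vanish with $\alpha$ when several incorrect outcomes are in close competition.

Sun and Melikechi (2026) bound the reproducibility of arbitrary bagged selectors, and their guarantees are informative when $n/m$ is large. Adrian, Soloff and Willett (2024) and Liang et al. (2025) obtain assumption-free stability under the deletion of one observation, which is a different property from error control.

#### 2.6.2. Rank verification

Gutmann and Maymin (1987) showed that a winner can be verified without a multiplicity correction in certain location models. Hung and Fithian (2019) treat exponential families. Goldwasser, Fithian and Hooker (2025) and Sood (2025) treat Gaussian top-$k$ sets, the latter for any known covariance. These parametric results have explicit constants. Inequality (2.3) shows that, up to a constant, the phenomenon needs no model.

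For nonparametric data, simultaneous bootstrap methods restrict the growth of $\log p$ (Chernozhukov, Chetverikov and Kato (2013)). Sample splitting removes this restriction (Kim and Ramdas (2025)). Corollary 2 removes it for the subsampling frequency itself, with no data held out.

#### 2.6.3. Replicability and concentration

List replicability (Chase, Moran and Yehudayoff (2023), Dixon et al. (2023)) asks that an algorithm's output fall in a short deterministic list. There, the list may have to grow with the dimension. Our list is bounded because it is permissible for no outcome to be stable.

Theorem 1 is related in spirit to reverse hypercontractivity (Mossel, Oleszkiewicz and Sen (2013)) and to concentration for several sets (Gozlan and Herry (2020)). Its proof borrows several ideas.

- Sequential couplings controlled by entropy are due to Marton (1996).
- Our thinning construction is a discrete version of the Poisson representation used by Klartag and Lehec (2019).
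- At $\rho=1/2$, the positivity used in Lemma 1 is the Hilbertian property of the Jensen–Shannon divergence (Fuglede and Topsøe (2004)). Bhatia and Parthasarathy (2000) study related kernels.
- The pair selection in Lemma 1 is a finite form of the stability of Hilbert space (Krivine and Maurey (1981)).

## A. Proofs

We use the following elementary fact twice.

(★) Let $\Theta$ be continuous, with $\Theta(0)=0$ and $\Theta(x_1)=\Theta'(x_1)=0$. If, for some $x_0\le x_1$, it is concave on $[0,x_0]$ and convex to the right of $x_0$, then $\Theta\ge0$.

Indeed, the convex part lies above its tangent at $x_1$, and the concave part lies above its chord.

### A.1. Proof of Proposition 1

Put $r=(1-\rho)^2/\rho^2$ and $\Delta(x,y)=\{(x-y)^2+4rxy\}^{1/2}$. The expression minimized in (2.1) is strictly convex in $h$. Its derivative vanishes when
$$rh^2=(x-h)(y-h).\tag{A.1}$$
The root in $(0,\min(x,y))$ is $h^*=2xy/(x+y+\Delta)$. It satisfies $h^*(x,x)=\rho x$ and, by implicit differentiation, $\partial_yh^*=(x-h^*)/\Delta>0$.

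The envelope theorem gives $\partial_xJ=\log\{(1-h^*/x)/(1-\rho)\}$, which is homogeneous of degree zero. Hence,
$$J(1,1)=\partial_xJ(1,1)=0,\qquad \partial_x\partial_yJ=-\frac1\Delta,\qquad \partial_x^2J=\frac y{x\Delta}.\tag{A.2}$$

As $x\to0$, $J(x,1)\to L$. By symmetry and homogeneity, $J(x,1)/x\to L$ as $x\to\infty$. Thus, $J(x,1)/D(x)$ extends continuously to $[0,\infty]$, with values $L$, $\rho/(2-2\rho)$ and $0$ at $0$, $1$ and $\infty$. This proves finiteness and the lower bound.

If $\rho'>\rho$, with corresponding $r'$ and $\Delta'$, then $1\le\Delta/\Delta'\le(r/r')^{1/2}$. Integrating (A.2) twice from $x=1$ gives $\kappa(\rho)\le\kappa(\rho')\le(r/r')^{1/2}\kappa(\rho)$. This proves monotonicity and continuity.

Now let $L\le1$, and put $\Theta(x)=LD(x)-J(x,1)$. Then $\Theta(0)=\Theta(1)=\Theta'(1)=0$, and
$$x\Theta''(x)=L-1/\Delta(x,1).$$
The set $\{x\ge0:\Delta(x,1)\le1/L\}$ is an interval, because $\Delta(x,1)^2$ is convex. It contains $0$, since $\Delta(0,1)=1$. It does not contain $1$, since
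$$L\Delta(1,1)=\frac{2L}{e^L-1}\ge\frac2{e-1}>1.$$
By (★), $\Theta\ge0$, so $\kappa(\rho)\le L$. ∎

### A.2. Auxiliary lemmas and proof of Theorem 1

#### A.2.1. Auxiliary lemmas

Let $h=h^*$ if $\rho\ge1/2$, and let $h(x,y)=2\rho xy/(x+y)$ otherwise. In both cases, $h$ is symmetric and
$$0<h(x,y)<\min(x,y),\qquad h(x,y)\le\rho\max(x,y).\tag{A.3}$$
For $0<\delta\le1/2$, define
$$\varphi(x,y)=x\,\mathrm{kl}\Big(\frac{h(x,y)}x\Big\|\rho\Big),\qquad \psi_\delta(x)=1-x+\frac{x-x^{1-\delta}}\delta.$$
As $\delta$ decreases from $1/2$ to $0$, $\psi_\delta(x)$ increases from $(\sqrt x-1)^2$ to $D(x)$.

**Lemma 1.** *For every $\kappa'>\kappa(\rho)$, there exist $\delta_0\in(0,1/2]$ and an integer $K$ with the following property. Let $\delta\le\delta_0$, let $\mu$ be a finite measure, and let $x_1,\dots,x_K$ be positive measurable functions bounded away from zero and infinity. Put $\Gamma_{ab}=\int\varphi(x_a,x_b)\,d\mu$. Then there exist $a\ne b$ such that*
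$$\max(\Gamma_{ab},\Gamma_{ba})\le\kappa'\max_{1\le j\le K}\int\psi_\delta(x_j)\,d\mu.$$

*Proof.* Steps 1–4 treat $\rho\ge1/2$, for which $\varphi(x,y)+\varphi(y,x)=J(x,y)$. If the maximum on the right is zero, every $x_a$ equals one almost everywhere and the claim is trivial. Otherwise, rescale $\mu$ so that this maximum equals one.

*Step 1: decomposition.* The ratio $J(x,1)/\psi_\delta(x)$ extends continuously to $[0,\infty]$. As $\delta\downarrow0$, it decreases pointwise to the continuous function $J(x,1)/D(x)$. By Dini's theorem, the convergence is uniform. With $\zeta=\{\kappa'-\kappa(\rho)\}/3$, we can therefore choose $\delta_0$ so that
$$J(x,1)\le\{\kappa(\rho)+\zeta\}\psi_\delta(x)\qquad\text{for all }x>0,\ \delta\le\delta_0.$$

Let $\chi(x,y)=\varphi(x,1)+\varphi(1,y)-\varphi(x,y)$, and put
$$e_a=\int\varphi(x_a,1)\,d\mu,\qquad e_a'=\int\varphi(1,x_a)\,d\mu,\qquad G_{ab}=\int\chi(x_a,x_b)\,d\mu.$$
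Then
$$\Gamma_{ab}=e_a+e_b'-G_{ab},\qquad e_a,e_a'\ge0,\qquad e_a+e_a'\le\kappa(\rho)+\zeta.$$
It suffices to find $a\ne b$ with $|e_a-e_b|\le\zeta$, $G_{ab}\ge-\zeta$ and $G_{ba}\ge-\zeta$.

*Step 2: the symmetric part of $G$ is positive semidefinite.* By (A.2),
$$\chi(x,y)+\chi(y,x)=\int_1^x\int_1^y\frac{dy'\,dx'}{\Delta(x',y')}.$$
Since $0<r\le1$ and $\Delta^2=(x+y)^2-4(1-r)xy$,
$$\frac1{\Delta(x,y)}=\sum_{j\ge0}\binom{2j}j\frac{(1-r)^j(xy)^j}{(x+y)^{2j+1}}=\sum_{j\ge0}\frac{(1-r)^j}{(j!)^2}\int_0^\infty(x^je^{-sx})(y^je^{-sy})s^{2j}\,ds.$$
This kernel is positive semidefinite, and so is its double integral. Hence, $\sum_{a,b\in E}G_{ab}\ge0$ for every set $E$ of indices.

*Step 3: a Hilbert space representation.* By homogeneity,
$$\varphi(x,y)=Lx-\sqrt{xy}\;g\big(\log(x/y)\big),\qquad g(w)=e^{w/2}\Big\{H(t)+t\log\frac\rho{1-\rho}\Big\},$$
where $t=h^*(1,e^{-w})$ and $H(t)=-t\log t-(1-t)\log(1-t)$.

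The smooth function $g$ is a Schwartz function, as we check at both ends.

- As $w\to\infty$, $t$ equals $e^{-w}$ times a function of $e^{-w}$ that is analytic and positive at zero. The expression in braces and all its derivatives are therefore $O(we^{-w})$.
- As $w\to-\infty$, (A.1) shows that $1-t$ equals $e^w$ times a function of $e^w$ that is analytic and positive at zero. The expression in braces and all its derivatives are therefore bounded.

Write $g(w)=\int\hat g(s)e^{\mathrm isw}\,ds$. In the combination defining $\chi$, the linear terms cancel once we use $g(0)=L$. This leaves
$$\chi(x,y)=\int\hat g(s)\,(x^{1/2+\mathrm is}-1)(y^{1/2-\mathrm is}-1)\,ds.$$
Differentiation with respect to $\sqrt x$ shows that
$$|x^{1/2+\mathrm is}-1|^2\le(1+4s^2)(\sqrt x-1)^2\le(1+4s^2)\psi_\delta(x).$$

Regard $u_a=x_a^{1/2+\mathrm is}-1$ as an element of $L^2(\mu\otimes|\hat g(s)|\,ds)$. Then
$$\|u_a\|^2\le M_0:=\int(1+4s^2)|\hat g(s)|\,ds,$$
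and $M_0$ depends only on $\rho$. The real-bilinear form $\mathcal B(u,u')=\operatorname{Re}\iint\hat g\,u\,\overline{u'}\,ds\,d\mu$ satisfies $|\mathcal B(u,u')|\le\|u\|\|u'\|$ and $\mathcal B(u_a,u_b)=G_{ab}$.

*Step 4: selection of the pair.* Fix an integer $d>4M_0^2/\zeta^2$. If $K$ is large enough, the pigeonhole principle gives $2^{2^d}$ indices whose values $e_a$ are within $\zeta$ of each other. Suppose that every pair of these indices has $G_{ab}<-\zeta$ or $G_{ba}<-\zeta$. A tournament on $2^N$ vertices contains a transitive subtournament on $N$ vertices. After relabeling, we therefore have
$$G_{ab}<-\zeta\qquad\text{for all }1\le a<b\le2^d.$$

Take any dyadic block of these indices, and let $u'$ and $u''$ be the averages of $u_a$ over its first and second halves. Then $\mathcal B(u',u'')<-\zeta$, whereas $\mathcal B(u',u')\ge0$ by Step 2. Thus, $\|u'-u''\|^2\ge\zeta^2/M_0$. By the parallelogram law,
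$$\frac{\|u'\|^2+\|u''\|^2}2\ge\Big\|\frac{u'+u''}2\Big\|^2+\frac{\zeta^2}{4M_0}.$$
Averaging over blocks and summing over the $d$ levels gives $M_0\ge d\zeta^2/(4M_0)$. This contradicts the choice of $d$, so the required pair exists.

*Step 5: the case $\rho<1/2$.* Put $c_0=L/\log2<1$ and
$$\Theta(t)=c_0\,\mathrm{kl}(t\|1/2)-\mathrm{kl}(2\rho t\|\rho),\qquad0\le t\le1.$$
Then $\Theta(0)=\Theta(1/2)=\Theta'(1/2)=0$. The sign of $\Theta''(t)$ is that of $c_0(1-2\rho t)-2\rho(1-t)$, which increases in $t$. At $t=1/2$, this equals $c_0(1-\rho)-\rho$. As a function of $\rho$, the last expression is concave and vanishes at $0$ and $1/2$, so it is nonnegative.

By (★), $\Theta\ge0$. Taking $t=y/(x+y)$ shows that $\varphi$ is at most $c_0$ times its version for $\rho=1/2$. Since $\kappa(\rho)=c_0\kappa(1/2)$, the claim follows from the case $\rho=1/2$. ∎

**Lemma 2.** *Fix $\rho_0\in(0,1)$ and $0<\gamma<1/\kappa(\rho_0)$. There exist $K,C,c>0$, depending only on $\rho_0$ and $\gamma$, with the following property. Let $m\le\rho_0n$. Let $f_1,\dots,f_K$ be nonnegative symmetric functions of $m$ observations with $\sum_af_a\le1$, and let $U_1,\dots,U_K$ be their U-statistics on $n$ i.i.d. observations. Then, for all $\alpha\ge0$,*
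$$\min_a\mathbb P(U_a\ge1-\alpha)\le C(\alpha^\gamma+e^{-cn}).$$

*Proof.* By Proposition 1, we can choose $\rho\in(\rho_0,1)$ and $\kappa'$ with $\kappa(\rho)<\kappa'<1/\gamma$. Take $K$ and $\delta_0$ from Lemma 1. Choose $\delta\le\delta_0$ so small that $\tau\kappa'\le1/\gamma$, where
$$\tau=(1+\delta)\min(\rho,1-\rho)^{-\delta}.$$
Fix $\vartheta\in(\rho_0/\rho,1)$. By enlarging $C$, we may assume that $n\ge8/(1-\vartheta)^2$. Denote the minimum in the statement by $4\beta$, and assume that $\beta>0$.

*Step 1: padding with blanks.* Put
$$\alpha'=2\alpha+e^{-2(\rho\vartheta-\rho_0)^2n},\qquad\eta=\alpha'\beta,\qquad R=1+1/\eta.$$
Take an integer $T\ge nR/(1-\rho)$, and let $\theta=n(1+\vartheta)/(2T)$. Then $\theta R\le1-\rho$.

Let $P$ be the law of one observation. Add a blank symbol $\circ$ to the sample space, and let $\nu$ be the law that draws from $P$ with probability $\theta$ and gives $\circ$ otherwise. Under $\nu^T$, the number $N$ of nonblank entries lies in $[\vartheta n,n]$ with probability at least $1/2$, by Chebyshev's inequality. Given $N$, these entries are i.i.d. from $P$.

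For $m\le l\le n$, let $U_a^{(l)}$ be the U-statistic on $l$ i.i.d. observations. We can realize it on a random $l$-subset of the original sample, in which case its conditional mean is $U_a$. Markov's inequality then gives
$$\mathbb P(U_a^{(l)}\ge1-2\alpha)\ge2\beta.$$

For a padded sequence $z$ and $I\subset\{1,\dots,T\}$, let $\bar f_a(z_I)$ be the average of $f_a$ over the $m$-subsets of nonblank entries in $I$. Set it to zero if there are fewer than $m$ such entries. Then $\sum_a\bar f_a\le1$.

Let $\mathbb E_I$ denote expectation over a set $I$ that includes each index independently with probability $\rho$. For $N\ge m$,
$$\mathbb E_I\bar f_a(z_I)=\mathbb P\{\mathrm{Bin}(N,\rho)\ge m\}\,U_a^{(N)}(z).$$
For $N\in[\vartheta n,n]$, Hoeffding's (1963) inequality shows that the binomial probability is at least $1-e^{-2(\rho\vartheta-\rho_0)^2n}$. Consequently, the set
$$V_a=\{z:\ \mathbb E_I\bar f_a(z_I)\ge1-\alpha'\}$$
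has $\nu^T(V_a)\ge\beta$.

Let $Q_a$ have density $F_a=(\mathbf 1_{V_a}+\eta)/\{\nu^T(V_a)+\eta\}$ with respect to $\nu^T$. Since $Q_a(V_a^c)\le\eta/\beta=\alpha'$,
$$F_a\le\frac1\beta,\qquad\frac{\sup F_a}{\inf F_a}\le R,\qquad\mathbb E_{Q_a}\mathbb E_I(1-\bar f_a)\le2\alpha'.\tag{A.4}$$

*Step 2: a joint coupling.* We construct sequences $Z^a\sim Q_a$ and sets $I^{ab}=I^{ba}$, one position at a time. Let $\mathcal F_{i-1}$ be the history before position $i$. Let $x_{a,i}(\cdot)$ be the conditional $\nu$-density of the $i$th entry under $Q_a$, given $Z_1^a,\dots,Z_{i-1}^a$. By (A.4), it takes values in $[1/R,R]$. Write $h_i^{ab}(z)=h(x_{a,i}(z),x_{b,i}(z))$.

Draw fresh independent variables $W_i\sim P$ and $\xi_i\sim\mathrm{Unif}(0,1)$, common to all $a$. Set $Z_i^a=W_i$ if $\xi_i\le\theta x_{a,i}(W_i)$, and $Z_i^a=\circ$ otherwise. This gives the required conditional law. Put $i$ in $I^{ab}$ if either
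$$\xi_i\le\theta h_i^{ab}(W_i)\qquad\text{or}\qquad\xi_i>1-(1-\theta)h_i^{ab}(\circ).$$

In the first case, $Z_i^a=Z_i^b=W_i$ by (A.3). For the second case, note that $(1-\theta)x_{a,i}(\circ)\le1$ for every $a$. By (A.3), this case implies $\xi_i>1-\rho\ge\theta R$, so $Z_i^a=Z_i^b=\circ$. Thus, $Z^a$ and $Z^b$ agree on $I^{ab}$. Moreover,
$$t_i:=\mathbb P(i\in I^{ab}\mid\mathcal F_{i-1},Z_i^a)=\frac{h_i^{ab}(Z_i^a)}{x_{a,i}(Z_i^a)}\in(0,1).$$

*Step 3: change of measure.* For the ordered pair $(a,b)$, let $\ell_i=t_i/\rho$ if $i\in I^{ab}$, and $\ell_i=(1-t_i)/(1-\rho)$ otherwise. Put $\Lambda_{ab}=\prod_i\ell_i$.

Since $\mathbb E(\ell_i^{-1}\mid\mathcal F_{i-1},Z_i^a)=1$, the variable $1/\Lambda_{ab}$ is a probability density. Under the measure it defines, and given $\mathcal F_{i-1}$, the entry $Z_i^a$ keeps its conditional law. Independently of this entry, $i\in I^{ab}$ with probability $\rho$. Hence, under that measure, $Z^a\sim Q_a$ and $I^{ab}$ is an independent Bernoulli$(\rho)$ subset. By (A.4),
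$$\mathbb E\left[\frac{1-\bar f_a(Z^a_{I^{ab}})}{\Lambda_{ab}}\right]\le2\alpha'.$$

The same bound holds with $a$ and $b$ exchanged. The two numerators sum to at least one, because they are evaluated on the same subsample. Therefore,
$$\mathbb E\left[\frac1{\max(\Lambda_{ab},\Lambda_{ba})}\right]\le4\alpha'.\tag{A.5}$$

*Step 4: bounds on the likelihood ratios.* Define the random variables
$$\Psi_a=\sum_i\int\psi_\delta(x_{a,i})\,d\nu,\qquad\Gamma_{ab}=\sum_i\int\varphi(x_{a,i},x_{b,i})\,d\nu.$$
Since $\int x_{a,i}\,d\nu=1$,
$$\mathbb E\{x_{a,i}(Z_i^a)^{-\delta}\mid\mathcal F_{i-1}\}=1-\delta\int\psi_\delta(x_{a,i})\,d\nu\le\exp\Big\{-\delta\int\psi_\delta(x_{a,i})\,d\nu\Big\}.$$
Also, $\prod_ix_{a,i}(Z_i^a)=F_a(Z^a)\le1/\beta$. Iterating the conditional bound gives
$$\mathbb E\exp[\delta\{\Psi_a-\log(1/\beta)\}]\le1.\tag{A.6}$$

Next, for $0<t<1$,
$$t\Big(\frac t\rho\Big)^\delta+(1-t)\Big(\frac{1-t}{1-\rho}\Big)^\delta-1\le\delta\tau\,\mathrm{kl}(t\|\rho).$$
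Indeed, both sides and their first derivatives vanish at $t=\rho$. The second derivative of the left side is at most $\delta\tau\{t^{-1}+(1-t)^{-1}\}$, which is that of the right side. It follows that
$$\mathbb E(\ell_i^\delta\mid\mathcal F_{i-1})\le\exp\Big\{\delta\tau\int\varphi(x_{a,i},x_{b,i})\,d\nu\Big\},$$
and hence
$$\mathbb E\exp\{\delta(\log\Lambda_{ab}-\tau\Gamma_{ab})\}\le1.\tag{A.7}$$

Put $w_0=\delta^{-1}\log(2K^2)$. Apply Markov's inequality to the $K^2$ bounds in (A.6) and (A.7). With probability at least $1/2$, simultaneously for all $a\ne b$,
$$\Psi_a\le\log(1/\beta)+w_0,\qquad\log\Lambda_{ab}\le\tau\Gamma_{ab}+w_0.$$

For each realization in this event, apply Lemma 1 to the functions $(i,z)\mapsto x_{a,i}(z)$, with $\mu$ the product of counting measure and $\nu$. Since $\tau\kappa'\le1/\gamma$, some pair satisfies
$$\max(\Lambda_{ab},\Lambda_{ba})\le e^{w_0(1+1/\gamma)}\beta^{-1/\gamma}.$$
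The pair may depend on the realization, so we sum (A.5) over all unordered pairs. This gives
$$\tfrac12e^{-w_0(1+1/\gamma)}\beta^{1/\gamma}\le2K^2\alpha'.$$
Neither $K$ nor $w_0$ depends on $T$, $R$ or $n$. Substituting the definition of $\alpha'$ completes the proof. ∎

#### A.2.2. Proof of Theorem 1

We use the Chernoff bound in the following form. If $\bar X$ is the average of $B$ i.i.d. variables in $[0,1]$ with mean $u$, then
$$\mathbb P(\bar X\le u/2)\le e^{-Bu/8}.\tag{A.8}$$

Choose $\gamma'\in(\gamma,1/\kappa(\rho))$, and take $K$ from Lemma 2 for $\rho$ and $\gamma'$. Let $\mathcal W_1,\dots,\mathcal W_K$ be disjoint subsets of $\Omega$, and put $f_a=\sum_{\mathcal A\in\mathcal W_a}f_{\mathcal A}$. Let $\alpha_1=2\alpha+8\gamma B^{-1}\log B$, where the second term is zero if $B=\infty$.

If an outcome in $\mathcal W_a$ is $\alpha$-stable, then the rule falls outside $\mathcal W_a$ on at most a fraction $\alpha$ of the subsamples. Given the data, this fraction is an average over independent rounds with mean $1-U_a$. By (A.8),
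$$v_\alpha(\mathcal W_a)\le\mathbb P(U_a\ge1-\alpha_1)+B^{-\gamma}.$$
Moreover, $\alpha_1^{\gamma'}$ is at most a constant multiple of $\alpha^\gamma+B^{-\gamma}$. Lemma 2 therefore gives, for suitable $C$ and $c$,
$$\min_av_\alpha(\mathcal W_a)\le\varepsilon.\tag{A.9}$$

Applying (A.9) to singletons shows that $|\mathcal L|<K$.

Now suppose that $v_\alpha(\Omega\setminus\mathcal L)>2K\varepsilon$. Each outcome outside $\mathcal L$ contributes at most $\varepsilon$. By adding outcomes one at a time, we can form $K$ disjoint groups, each with total in $(\varepsilon,2\varepsilon]$. This contradicts (A.9) and proves (2.2).

Splitting $\mathcal W$ into $\mathcal W\cap\mathcal L$ and $\mathcal W\setminus\mathcal L$ gives (2.3). ∎

### A.3. Proof of Theorem 2

Fix $p$ and $\lambda$, and let $n\to\infty$. The full-sample counts $N_1,\dots,N_p$ converge in law to independent Poisson$(\lambda)$ variables. With probability tending to one, no observation has two nonzero covariates. Given this event and any fixed values of the counts, the subsample counts converge to independent $\mathrm{Bin}(N_j,\rho)$ variables.

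Suppose that, on some set of count vectors, the limiting probability that covariate 1 fails to come strictly first is less than $\alpha$. By Fatou's lemma, $\liminf_nv_\alpha(\{1\})$ is then at least the Poisson probability of that set.

*The case $\gamma\ge1/L$.* Rank the smallest count first. Consider the event that $N_1=0$ and $N_j\ge\lambda+\sqrt\lambda$ for all $j>1$. For large $\lambda$, it has probability at least $c_pe^{-\lambda}$, where $c_p>0$ depends only on $p$. On this event, the limiting failure probability is less than
$$\alpha:=pe^{-L(\lambda+\sqrt\lambda)}.$$
As $\lambda\to\infty$, we have $\alpha^\gamma\le\alpha^{1/L}=o(e^{-\lambda})$, which proves the claim.

*The case $\gamma>1/\kappa(\rho)$.* Choose a positive rational $x\ne1$ with $\gamma J(x,1)>D(x)$. Let $\lambda\to\infty$ through integers for which $x\lambda$ is an integer.

If $x<1$, rank the smallest count first. Consider the event that $N_1=x\lambda$ and $N_j\ge\lambda$ for all $j>1$. By Stirling's formula, it has probability $e^{-\lambda D(x)+o(\lambda)}$. For independent binomial variables and $s\ge0$,
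$$\mathbb P\{\mathrm{Bin}(x\lambda,\rho)\ge\mathrm{Bin}(\lambda,\rho)\}\le(1-\rho+\rho e^s)^{x\lambda}(1-\rho+\rho e^{-s})^\lambda.$$
With $h^*=h^*(x,1)$, (A.1) allows us to take
$$s=\operatorname{logit}(h^*/x)-\operatorname{logit}\rho=\operatorname{logit}\rho-\operatorname{logit}h^*>0.$$
The bound then equals $e^{-\lambda J(x,1)}$. Thus, we may use $\alpha=pe^{-\lambda J(x,1)}$, and $\alpha^\gamma$ is exponentially smaller than $e^{-\lambda D(x)}$.

If $x>1$, rank the largest count first and require $N_j\le\lambda$ for $j>1$. The same calculation applies to the reversed binomial comparison, with $s<0$.

By symmetry, all $p$ singletons have the same probability $v$ of being stable, so $v_\alpha(\Omega)=pv$. Given any proposed constants $K,C,c$, choose $p>K+1$ and $M>2KC$. For large $n$, we then have $v>2K\varepsilon$. This contradicts (2.3), and it contradicts (2.2) for any list of at most $K$ outcomes. ∎

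### A.4. Proof of Corollary 2

(i) A nonseparated set $\mathcal A$ has $j\in\mathcal A$ and $l\notin\mathcal A$ with $\omega_j\le\omega_l$. Whenever $\mathcal A$ heads the ranking, $j$ precedes $l$. Hence, $v_\alpha(\mathcal A)\le q(\alpha)$, and (2.3) applies.

(ii) Fix such a pair, and let $d_i$ be the centered and standardized value of $g_j(\mathbf Z_i)-g_l(\mathbf Z_i)$. If $j$ precedes $l$ on a subsample $I$, then $\sum_{i\in I}d_i\ge0$. Let $U'$ be the fraction of $m$-subsets with this property. Put
$$\hat\sigma^2=\frac1n\sum_i(d_i-\bar d)^2,\qquad\hat\mu_3=\frac1n\sum_i|d_i-\bar d|^3,\qquad t_n=\frac{\sqrt n\,\bar d}{\hat\sigma},\qquad n_*=\frac{m(n-m)}n.$$

We use two Berry–Esseen bounds, in which $C$ is an absolute constant.

- Given the data, $(\sum_{i\in I}d_i-m\bar d)/(\hat\sigma\sqrt{n_*})$ is within Kolmogorov distance $C\hat\mu_3/(\hat\sigma^3\sqrt{n_*})$ of the standard normal law $\Phi$ (Höglund (1978)).
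- The statistic $t_n$ is within Kolmogorov distance $C\,\mathbb E|d_1|^3/\sqrt n$ of $\Phi$ (Bentkus and Götze (1996)).

Below, $C_M$ may change from line to line. By Chebyshev's inequality, $\hat\sigma^2\ge1/2$ and $\hat\mu_3\le C_M$, except with probability at most $C_M/n$. When these inequalities hold, the first bound and $m\le n-m$ give
$$1-U'\ge\Phi\Big(-t_n\sqrt{\frac m{n-m}}\Big)-\frac{C_M}{\sqrt n}\ge\frac{\Phi(-t_n)}2-\frac{C_M}{\sqrt n}.$$
The second bound then gives $\mathbb P(1-U'\le u)\le2u+C_M/\sqrt n$ for every $u\ge0$. By (A.8),
$$q(\alpha)\le\max_{j,l}\Big\{\mathbb P(1-U'\le2\alpha)+\mathbb Ee^{-B(1-U')/8}\Big\}\le4\alpha+\frac{16}B+\frac{C_M}{\sqrt n},$$
where the expectation is omitted if $B=\infty$. Now apply (i) with $\gamma=1$.

(iii) A $k$-set that is not contained in $\mathcal S$ meets some group in a nonempty proper subset. Permutations of that group produce at least $K$ distinct sets with the same value of $v_\alpha$. Since $|\mathcal L|<K$, none of them belongs to $\mathcal L$. The claim follows from (2.2). ∎
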